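# Constant Time Approximation Schemes for Client Dominating Set: Bounded-Degree and Subgraph-Closed Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the *Client Dominating Set* problem (CDS) of Agrawal, Augustine, Peleg and Ramachandran. A fixed network is preprocessed once, and must then dominate client sets that arrive online. Those authors gave a constant time approximation scheme (CTAS) for trees and planar graphs. We ask which networks have one.

Our first contribution relates the randomized round complexity of $(1+\epsilon)$-approximation on *each individual network of bounded degree* to an isoperimetric radius of that network. With unrestricted local computation, the upper and lower bounds agree up to factors polynomial in $1/\epsilon$ and a polynomial change of $\epsilon$. The lower bound allows arbitrary preprocessing and does not modify the network. In particular, every bounded-degree expander needs $\Omega(\log n)$ rounds for some fixed $\epsilon$.

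Our second contribution answers the question for every class that has bounded degree or is closed under subgraphs. Such a class has a deterministic CTAS if and only if it has bounded expansion and its members do not contain bounded-length subdivisions of cubic graphs of arbitrarily large girth. In that case $O_\epsilon(1)$ stored bits per node suffice. For bounded degree the condition amounts to Yu's Property A, and randomization does not change the answer.

## 1 Introduction

Distributed approximation of dominating sets has mostly been studied one graph class at a time. Upper bounds exploit the structure of a class, such as planarity. Lower bounds construct a graph on which all fast algorithms fail. Such a construction says little about a given network, since the hard graph is a different one.

When the network is static and may be preprocessed, it is natural to ask about that particular network. For the classical problem the question is empty, since an optimal solution can be stored in advance. It becomes meaningful for the recurrent problem of Agrawal et al. [AAPR22], in which the vertices to be dominated change between instances. They showed that trees and planar graphs allow a $(1+\epsilon)$-approximation in a number of rounds that depends only on $\epsilon$.

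We ask which property of the network is responsible. The main difficulty is the lower bound. The adversary may not add gadgets or delete links, and the algorithm knows the entire topology. Hard instances must be created by the placement of clients alone.

### 1.1 Clients, Splitting Radius and Webs

Graphs are finite and, unless stated otherwise, simple. An instance of CDS on $G$ is a set $C\subseteq V(G)$ of *clients*. A solution is a set $D\subseteq V(G)$ that meets the closed neighborhood $N[c]$ of every client $c$. We write $\gamma=\gamma(C)$ for the minimum size of a solution.

We write $B(v,r)$ for a ball in $G$, and $e(S,S')$ for the number of edges between $S$ and $S'$. Degree bounds $\Delta$ are at least 3, and we use the estimate $|B(v,r)|\le\Delta^{r+1}$.

**Definition 1.1 (Splitting radius).** For $h>0$, let $R_G(h)$ be the least integer $R\ge0$ with the following property. Every nonempty $U\subseteq V(G)$ has a nonempty subset $S$, contained in a ball of radius $R$ of $G$, with $e(S,U\setminus S)\le h|S|$.

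This is a quantitative form of uniform local amenability [BNSWW13]. Removing such subsets one after another gives the following.

**Observation 1.2.** Every $U\subseteq V(G)$ can be partitioned into sets, each contained in a ball of radius $R_G(h)$, with at most $h|U|$ edges between different sets.

**Definition 1.3 (Web).** A *$(k,g)$-web* is obtained from a cubic graph of girth greater than $g$ by replacing each edge with a path of length at most $k$. A class is *web-free* if for every $k$ there is a $g$ such that no member contains a $(k,g)$-web as a subgraph.

A class has *bounded expansion* if, for every $k$, there is a bound on the average degree of the graphs that occur in its members as subdivisions with paths of length at most $k$ [NO12]. Every class of bounded degree has bounded expansion.

### 1.2 The SUPPORTED Model

In the SUPPORTED model [SS13], an arbitrary *preprocessing stage* inspects $G$ and stores information at the nodes. In the *online stage*, each node learns whether it is a client, and the nodes run a LOCAL algorithm on $G$. For fixed $G$ and fixed random bits, the output of $v$ after $T$ rounds is a function of $C\cap B(v,T)$. Our lower bounds use only this fact.

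A randomized algorithm has ratio $1+\epsilon$ if it always outputs a solution and, for every $C$, the expected size is at most $(1+\epsilon)\gamma(C)$. Random bits may be shared. Let $T_{\rm rand}(\epsilon,G)$ be the least number of online rounds of such an algorithm on $G$, with no limit on local computation.

A class has a *CTAS* if for every $\epsilon>0$, ratio $1+\epsilon$ can be achieved on all its members in a number of online rounds that depends only on $\epsilon$ and the class.

### 1.3 Our Contributions

In Section 2 we study a single network $G$ of maximum degree at most $\Delta$. For a constant $\kappa=\kappa(\Delta)$ and all $0<\epsilon\le1/2$, we show that
$$T_{\rm rand}(\epsilon,G)\le\kappa\epsilon^{-2}\bigl(R_G(\epsilon/\kappa)+1\bigr),\qquad T_{\rm rand}(\epsilon^5/\kappa,G)\ge\epsilon^5R_G(\epsilon)/\kappa-1 .$$
The algorithm stores only one integer, a value of $R_G$. Thus, up to the stated losses in $\epsilon$, no preprocessing improves on it on any bounded-degree network.

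In Section 3 we study classes that have bounded degree or are closed under subgraphs. We show that a deterministic CTAS exists exactly when the class is web-free and has bounded expansion. For fixed $\epsilon$, the scheme uses constant storage and polynomial local computation. Unlike in the planar scheme of [AAPR22], the storage depends on $\epsilon$.

The positive result covers all classes of subexponential expansion, which are web-free by [LO25, Theorem 1.1]. It also covers all bounded-degree classes with Property A, such as the finite subgraphs of a Cayley graph of a finitely generated amenable or hyperbolic group.

### 1.4 Related Work

Lower bounds that survive preprocessing were proved, on specially chosen networks, by Foerster et al. [FHSS19] and Balliu et al. [BBBO24]. Haeupler, Wajc and Zuzic [HWZ21] proved bounds for every network for global problems, where the obstacle is congestion.

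**Dominating Set.** Czygrinow et al. [CHW08] gave an $O_\epsilon(\log^*n)$-round scheme for planar graphs. Amiri, Schmid and Siebertz [ASS19] extended their method to sub-logarithmic expansion, given a constant approximation. Without preprocessing, deterministic constant-round algorithms cannot beat ratio 7 on planar graphs [HLS14]. For recent constant-ratio results, see [ASW26, B+26]. Göös and Suomela [GS14] proved a logarithmic lower bound for approximation schemes for bipartite vertex cover, on networks built from expanders. Our hard instances also have two competing optimal solutions, but they are placed inside a given network.

**Property A.** For bounded-degree graphs, Property A is equivalent to uniform local amenability [BNSWW13, Ele21]. It fails for sequences of cubic graphs of growing girth [Wil11]. Kun [Kun13] sampled edges from a power of a locally expanding graph to obtain graphs of large girth, and we use his idea. The walks that represent his edges may overlap, whereas we must control all pairs of clients within distance two. Our Fourier argument adapts one of Lyons and Nazarov [LN11].

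**Local Search.** Our deterministic scheme parallelizes local search, which Har-Peled and Quanrud [HQ17] analyzed for domination in classes of polynomial expansion. It uses the order-based approximation of [Dvo13, AORS18] and the neighborhood covers of [GKS17].

Two purely graph-theoretic statements, the existence of the web in Lemma 2.3 and Lemma 3.3, are proved as tools. We do not claim them as contributions.

## 2 Bounded-Degree Networks

**Theorem 2.1.** For every $\Delta$ there is a $\kappa$ such that, for every $G$ of maximum degree at most $\Delta$ and every $0<\epsilon\le1/2$:

- (a) $T_{\rm rand}(\epsilon^5/\kappa,G)\ge\epsilon^5R_G(\epsilon)/\kappa-1$;
- (b) $T_{\rm rand}(\epsilon,G)\le\kappa\epsilon^{-2}(R_G(\epsilon/\kappa)+1)$.

In this section, hidden constants depend only on $\Delta$.

### 2.1 Wiring a Network with Clients

Call two distinct vertices *close* if their distance in $G$ is at most 2. Equivalently, one vertex dominates both.

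**Definition 2.2 (Wiring).** An *$(m,g)$-wiring* in $G$ consists of:

- a bridgeless cubic graph $H$ of girth greater than $g$;
- distinct vertices $z_u$ of $G$, for $u\in V(H)$;
- for each edge $uv$ of $H$, two sequences of between 3 and $m$ vertices of $G$, called *wires*, one with an odd and one with an even number of vertices.

Both wires of $uv$ start at the same neighbor of $z_u$, called a *port* of $u$. Both end at the same neighbor of $z_v$, a port of $v$. For every choice of one wire per edge, the listed vertices must be distinct. Two of them must be close exactly when they are consecutive on a wire or are ports of the same vertex of $H$.

**Lemma 2.3.** For $0<h\le1/2$ there is an integer $L=O(h^{-4}\log^2(1/h))$ with the following property. If $G$ has maximum degree at most $\Delta$, and $R_G(h)>10gL$ for an integer $g\ge3$, then $G$ contains a $(32L,g)$-wiring and a $(32L,g)$-web.

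*Proof.* Put $\rho=1-h^2/(4\Delta^2)$. For a positive integer $\ell$, define
$$L=20000\ell^2,\quad r_0=\lceil\log_{5/4}(16L)\rceil,\quad r=2r_0+20,\quad b=\Delta^{r+1},\quad p=\rho^\ell .$$
Choose the least $\ell$ with
$$(L+1)^2bp\le10^{-6}.\tag{1}$$
Since $b$ is bounded by a polynomial in $\ell$, we have $\ell=O(h^{-2}\log(1/h))$.

**Step 1: A random walk.** By assumption, there is a nonempty $U$ such that $e(S,U\setminus S)>h|S|$ for every nonempty $S\subseteq U$ inside a ball of radius $10gL$. Let $P$ be the symmetric stochastic matrix on $U$ with entry $1/(2\Delta)$ on each edge of $G[U]$ and the remaining mass on the diagonal. We claim that
$$P^t(x,y)\le\rho^t\qquad(t\le10gL).\tag{2}$$
To compute this entry, we may restrict $P$ to $U\cap B(x,10gL)$. Let $\lambda$ be the norm of the restriction, and $f$ a nonnegative unit eigenvector for $\lambda$, extended by zero. Apply the expansion assumption to the level sets of $f^2$, and then Cauchy–Schwarz. With sums over the edges of $G[U]$,
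$$h\le\sum_{aa'}|f(a)^2-f(a')^2|\le\Bigl(2\Delta\sum_{aa'}(f(a)-f(a'))^2\Bigr)^{1/2}=2\Delta\sqrt{1-\lambda}.$$
So $\lambda\le\rho$, which proves (2).

**Step 2: Sampling walks.** Put each vertex of $U$ in a set $X$ with probability $p$. Mark each sequence $(\omega_0,\dots,\omega_L)$ in $U$ with probability $(50/p)\prod_iP(\omega_{i-1},\omega_i)$. This number is at most 1, because $\rho^L\le p^3$. All choices are independent.

Let $F$ be the multigraph on $X$ whose edges are the marked walks with two distinct ends in $X$. Put $\nu=p|U|=\mathbb E|X|$. The expected number of marked walks between given distinct $x$ and $y$, in either direction, is $100P^L(x,y)/p$. Hence $\mathbb E|E(F)|\ge49.9\nu$.

Given $x\in X$, the degree of $x$ is a sum of independent contributions, one for each $y$. Its mean is at most 100, and its variance is at most $100+10^4P^{2L}(x,x)/p\le101$. Its expected excess over 100 is therefore at most $\sqrt{101}$. So deleting at most $10.1\nu$ edges in expectation reduces all degrees to at most 100.

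We also delete one edge from each of the following *defects*. The bounds on their expected numbers use (2) and the fact that $P$ is symmetric and stochastic.

1. A cycle of length $j$, where $2\le j\le10g$. The expected number is at most $\sum_j100^j\operatorname{tr}P^{jL}\le|U|\sum_{j\ge2}(100p^3)^j$.
2. An edge whose walk has two positions, at least $\ell$ steps apart, at distance at most $r$ in $G$. The expected number is at most $p^2(50/p)|U|(L+1)^2bp$.
3. Two edges with exactly one common end $x$, whose walks have positions at distance at most $r$, one of which is at least $\ell$ steps from $x$. The expected number is at most $p^3(100/p)^2|U|(L+1)^2bp$.
4. Two edges with no common end whose walks come within distance $r$. The expected number is at most $p^4(50/p)^2|U|(L+1)^2b$.

By (1), each bound is at most $\nu/10$. Thus some outcome leaves a simple graph with more than $39|X|$ edges, maximum degree at most 100, and no defects. By Vizing's theorem, its edges split into 101 matchings. The three largest form a graph of maximum degree at most 3 with more than $1.1|X|$ edges.

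Inside this graph, take a minimal nonempty subgraph $F'$ with $|E(F')|>1.1(|V(F')|-1)$. It is 2-edge-connected, since a cut with at most one edge would give $|E(F')|\le1.1(|V(F')|-2)+1$. It contains a cycle, so it has more than 30 vertices. It has no path of ten vertices of degree 2, since deleting them would preserve the inequality. So $F'$ is a subdivision of a bridgeless cubic graph $H$, with paths of length at most 10. The girth of $H$ exceeds $g$.

Replace each edge of $F'$ by a path of length $L$, obtaining a graph $K$. The walks define a map $\phi:V(K)\to V(G)$ that sends adjacent vertices to equal or adjacent vertices. Since there are no defects,
$$\operatorname{dist}_G(\phi(a),\phi(a'))\le r\ \Longrightarrow\ \operatorname{dist}_K(a,a')<2\ell.\tag{3}$$

**Step 3: Straightening the junctions.** Each edge of $H$ is a path of $K$ of even length between $L$ and $10L$. For $u\in V(H)$, let $K_u$ be the tree formed by the three *arms* from $u$ to the midpoints of its three paths. As $K$ has girth greater than $30L$, distances in $K_u$ agree with distances in $K$. Call the images of the three midpoints *terminals*. They are distinct by (3).

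Fix $u$, and work in the component of $G$ containing $\phi(K_u)$. Give each vertex $x$ the weight
$$w(x)=(5/4)^{\operatorname{dist}_G(x,\phi(K_u))}.$$
Let $\psi(x)\in K_u$ be a vertex whose image is nearest to $x$. For a terminal, choose its midpoint.

Let $Y=Y_u$ be a connected vertex set of minimum weight that contains the three terminals. Comparison with $\phi(K_u)$ gives $w(Y)\le16L$. Hence $Y$ lies within distance $r_0$ of $\phi(K_u)$. By (3), $\psi$ maps adjacent vertices of $Y$ to vertices at distance less than $2\ell$.

By minimality, $Y$ consists of three paths, the *legs*, from a vertex $z_u$ to the terminals. The legs are disjoint except at $z_u$, and at this point a leg may be trivial. Number the positions on each leg from $z_u$, which has position 0.

**Claim 2.4.** Two close vertices of $Y\setminus\{z_u\}$ either lie on one leg at positions differing by at most 2, or both have positions at most 2.

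*Proof.* Suppose $x,x'$ are a counterexample, with the position of $x$ at least that of $x'$. If they share a leg, delete the vertices strictly between them. Otherwise delete those strictly between $x$ and $z_u$. Reconnect $x$ to $x'$ by adding at most one neighbor of $x$. We add weight at most $\frac54w(x)$ and delete weight at least $(\frac45+\frac{16}{25})w(x)$, which contradicts minimality. ∎

**Claim 2.5.** Suppose $x\in Y$ and $\psi(x)$ lies on an arm at distance more than $L/4$ from $u$. Then $x$ lies on the corresponding leg, and $x\ne z_u$.

*Proof.* Otherwise $x$ lies on the path $Q$ formed by the other two legs. Put $A=1250\ell$. Split the vertices of the arm at distances $1,\dots,L/4$ from $u$ into intervals $I_1,\dots,I_{2A}$ of $2\ell$ vertices each, numbered towards $u$.

Follow $Q$ from $x$ in either direction. The image under $\psi$ ends on another arm and moves by less than $2\ell$ per step. So it enters all these intervals, in order. Let $x_j$ and $y_j$ be the first vertices mapped into $I_j$ in the two directions. These vertices are all distinct, so some $j>A$ satisfies
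$$w(x_j)+w(y_j)\le16L/A=256\ell.$$

Join $x_j$ to $y_j$ using $\phi(I_j)$ and shortest paths to $\phi(\psi(x_j))$ and $\phi(\psi(y_j))$. Weights decrease geometrically along these shortest paths. So we add weight at most $4\cdot256\ell+2\ell<A$.

Consider the part of $Q$ strictly between $x$ and $x_j$, and the part strictly between $x$ and $y_j$. One of them avoids $z_u$. It has at least $A$ vertices and contains no terminal. Replacing it by the new connection leaves a connected set of smaller weight, a contradiction. ∎

**Step 4: The wires.** Let $x\in Y_u$ and $y\in Y_v$ be at distance at most 20, where $u\ne v$. By (3), their projections to $K_u$ and $K_v$ are at distance less than $2\ell$. So $uv$ is an edge of $H$, and both projections are within $2\ell$ of its midpoint. By Claim 2.5, $x$ and $y$ lie on the two legs belonging to $uv$, and $x\ne z_u$, $y\ne z_v$.

In particular, $z_u$ is at distance more than 20 from $Y_v$. So if $\operatorname{dist}_G(x,y)\le2$, both vertices have positions at least 19.

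Let $a_0,a_1,\dots$ and $a'_0,a'_1,\dots$ be the two legs belonging to $uv$. They end at the same terminal. Hence there are odd $\alpha,\beta$ with $\operatorname{dist}_G(a_\alpha,a'_\beta)\le2$. Choose them with $\alpha+\beta$ minimum. Then $\alpha,\beta\ge19$ and $a_\alpha\ne a'_\beta$. The first wire is
$$a_1,a_3,a_5,\dots,a_\alpha,\ a'_\beta,\dots,a'_3,a'_1 .$$
The second wire replaces $a_5,a_7$ by $a_4,a_6,a_8$, which changes the parity.

Claim 2.4 verifies Definition 2.2 for pairs inside one set $Y_u$. The preceding paragraphs and the minimality of $\alpha+\beta$ verify it for all other pairs. Each wire has at most $32L$ vertices.

Finally, the two legs of $uv$ contain a path from $z_u$ to $z_v$ of length at most $32L$. Legs belonging to different edges meet only at a common $z_u$. So these paths form a $(32L,g)$-web. ∎

### 2.2 Lower Bound for Wired Networks

We encode a random labeling $\sigma$ of $H$ in the parities of the wires. A near-optimal solution must recover $\sigma$, up to a flip that is the same at both ends of most edges. A local algorithm cannot coordinate this flip when the girth is large.

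**Lemma 2.6.** Let $G$ have maximum degree at most $\Delta$ and contain an $(m,g)$-wiring. If a randomized $T$-round algorithm on $G$ has ratio $1+10^{-6}/m$, then
$$g\le1600+50\ln s,\qquad\text{where }s=10m\Delta^{T+3}.$$

*Proof.* Suppose $g$ is larger, and let $n=|V(H)|$. By Petersen's theorem, $H$ has a perfect matching $M$. The remaining edges form disjoint cycles that cover $V(H)$.

**The instances.** Choose $\sigma\in\{0,1\}^{V(H)}$ uniformly, subject to $\sigma_u\ne\sigma_v$ for $uv\in M$. This uses one independent bit per edge of $M$. For each edge $e=uv$, choose the wire whose number of vertices $m_e$ satisfies $m_e\equiv\sigma_u+\sigma_v\pmod2$. The clients $C$ are the vertices of the chosen wires.

For $x\in\{0,1\}^{V(H)}$, call $e=uv$ *violated* if $m_e+x_u+x_v$ is odd. Since $H$ is cubic,
$$f(x):=\sum_ux_u+\sum_{e=uv}\Bigl\lceil\frac{m_e-x_u-x_v}{2}\Bigr\rceil=\frac12\Bigl(|C|-\sum_ux_u+\#\{\text{violated edges}\}\Bigr).$$
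There is a solution of size at most $f(x)$: take each $z_u$ with $x_u=1$, and pair up consecutive remaining clients on each wire. The labeling $\sigma$ violates no edge, so $\gamma\le f(\sigma)\le3mn/4$.

Given the output $D$, set $x_u=1$ exactly when some vertex of $D$ dominates at least two ports of $u$. Such a vertex dominates only ports of $u$. Every other vertex dominates at most two clients, both on one wire. Hence $|D|\ge f(x)$.

Fix the random bits of the algorithm so that $\mathbb E_\sigma[|D|-\gamma]\le\frac34\cdot10^{-6}n$. Let $a_0$ and $a_1$ be the expected numbers of edges of $M$ whose ends both have $x$-value 0, respectively 1. These are exactly the violated edges of $M$. Let $c$ be the expected number of violated edges outside $M$. Then
$$\mathbb E\sum_ux_u=\frac n2+a_1-a_0,\qquad 2a_0+c=2\,\mathbb E[f(x)-f(\sigma)]\le1.5\cdot10^{-6}n.\tag{4}$$

**Few edges are violated.** Consider the $n$ segments of 1600 consecutive vertices on the cycles of $H-M$. On each segment, the sum of $\sigma$ has mean 800 and variance at most 400. If no edge of the segment is violated, then $x$ equals $\sigma$ or $1-\sigma$ throughout it. So the expected sum of $x$ on the segment is at most
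$$820+800\Pr[\text{the segment has a violated edge}].$$
Summing over segments and dividing by 1600 gives $\mathbb E\sum_ux_u\le n/2+n/80+800c$. By (4), the expected number of violated edges satisfies
$$a_0+a_1+c\le n/80+801(2a_0+c)<n/40.\tag{5}$$

**Many edges are violated.** Put $\tau_u=(-1)^{x_u+\sigma_u}$. An edge $uv$ is violated exactly when $\tau_u\ne\tau_v$. Let $\hat\tau_u(S)$, for $S\subseteq M$, be the Fourier coefficients of $\tau_u$ as a function of the independent bits. Flipping all bits preserves $C$, and hence $x$. It therefore negates $\tau_u$, so $\hat\tau_u(\emptyset)=0$.

The value $x_u$ depends only on $C\cap B(z_u,T+2)$. The bit of one matching edge affects only $\sigma$ at its two ends and the wires of four adjacent edges. So at most $2+8m\Delta^{T+3}\le s$ of the functions $\tau_u$ depend on that bit. Consequently, for every $S$, the vector $(\hat\tau_u(S))_u$ has at most $s$ nonzero entries.

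Let $\lambda$ be the largest adjacency eigenvalue of an induced subgraph of $H$ on at most $s$ vertices. Let $t\in\{g-1,g\}$ be even. Closed walks of length $t$ lift to closed walks in the 3-regular tree, whose spectral radius is $2\sqrt2$. Taking the trace gives $\lambda^t\le s(2\sqrt2)^t$. Since $t>50\ln s$, we get $\lambda<2.9$. By Parseval's identity,
$$\mathbb E\sum_{uv\in E(H)}\tau_u\tau_v=\sum_S\sum_{uv\in E(H)}\hat\tau_u(S)\hat\tau_v(S)\le1.45\sum_S\sum_u\hat\tau_u(S)^2=1.45n.$$
As $H$ has $1.5n$ edges, the expected number of violated edges is at least $n/40$. This contradicts (5). ∎

*Proof of Theorem 2.1(a).* Take $L$ from Lemma 2.3 with $h=\epsilon$, and put $m=32L$. For large $\kappa$ we have $\epsilon^5/\kappa\le10^{-6}/m$. Let $T=T_{\rm rand}(\epsilon^5/\kappa,G)$. By Lemma 2.6, $G$ has no $(m,g)$-wiring for some $g=O(T+\log L)$. By Lemma 2.3,
$$R_G(\epsilon)\le10gL=O(\epsilon^{-5}(T+1)).\qquad∎$$

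**Corollary 2.7.** Fix $\Delta$ and $0<h\le1/2$. On every $n$-vertex graph of maximum degree at most $\Delta$ and edge expansion greater than $h$, ratio $1+h^5/\kappa$ requires $\Omega(\log n)$ rounds, even with randomization and arbitrary preprocessing.

*Proof.* Taking $U=V(G)$ in Definition 1.1 gives $\Delta^{R_G(h)+1}>n/2$. ∎

### 2.3 A Randomized Approximation Scheme

Observation 1.2 provides a good partition of the vertices near the clients, but the partition depends on $C$. We find a comparable one online. To do so, we apply multiplicative weights to the metric labeling relaxation of Kleinberg and Tardos [KT02], and round with exponential clocks [BNS13].

We use the standard regret bound [CL06, Theorem 2.2]. Suppose there are at most $N$ options, and the loss vectors $\lambda^1,\dots,\lambda^k$ have entries in $[-\Delta,\Delta]$. For a suitable $\eta=\eta(N,k,\Delta)$, the distributions $p^t(y)\propto\exp(-\eta\sum_{t'<t}\lambda^{t'}(y))$ satisfy
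$$\sum_t\langle\lambda^t,p^t-q\rangle\le\Delta\sqrt{2k\ln N}\quad\text{for every distribution }q.\tag{6}$$

*Proof of Theorem 2.1(b).*

**Preprocessing Stage.** Put $h=\epsilon/(6(\Delta+1)^2)$. Store $R=R_G(h)$ at every node.

**Online Stage.** Let $U=N[C]$, so $|U|\le(\Delta+1)^2\gamma$. Put $N=\Delta^{R+1}$ and $k=\lceil2\Delta^2h^{-2}\ln N\rceil$.

1. Each $u\in U$ runs the rule above for $k$ steps. Its options are the vertices of $B(u,R)$, and its distributions $p_u^t$ are extended by zero to all other vertices. Its losses are
$$\lambda_u^t(y)=\sum_{v\in N(u)\cap U}\operatorname{sign}\bigl(p_u^t(y)-p_v^t(y)\bigr).$$
Let $\bar p_u$ be the average of its $k$ distributions.
2. Each vertex $y$ draws an independent exponential variable $E_y$ of rate 1. Each $u\in U$ takes as its *label* the $y$ that minimizes $E_y/\bar p_u(y)$.
3. Each client with a differently labeled neighbor selects itself. For each $y$, the remaining clients with label $y$ are dominated optimally, by a computation at $y$.

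**Correctness.** Define the convex function $\Phi(p)=\sum_{uv\in E(G[U])}\|p_u-p_v\|_1$. By the choice of losses, $\sum_u\langle\lambda^t_u,q_u\rangle\le\Phi(q)$ for all $q$, with equality at $q=p^t$.

Take the partition of $U$ from Observation 1.2. Let $q_u$ be the point mass at the center of the ball assigned to the part of $u$. Then $\Phi(q)\le2h|U|$. Summing (6) over $u$ gives
$$\Phi(\bar p)\le\frac1k\sum_t\Phi(p^t)\le\Phi(q)+h|U|\le3h|U|.$$

Let $p,p'$ be the averaged distributions at the ends of an edge, and put $\delta=\frac12\|p-p'\|_1$. If $p(y),p'(y)>0$, both ends take label $y$ with probability
$$\Bigl(\sum_{y'}\max\Bigl\{\frac{p(y')}{p(y)},\frac{p'(y')}{p'(y)}\Bigr\}\Bigr)^{-1}\ge\frac{\min\{p(y),p'(y)\}}{1+\delta}.$$
So their labels differ with probability at most $1-\frac{1-\delta}{1+\delta}\le2\delta$. Hence at most $2\Phi(\bar p)\le6h|U|\le\epsilon\gamma$ clients select themselves in expectation.

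Remaining clients with different labels have disjoint closed neighborhoods. So the optimal solutions for the separate labels have total size at most $\gamma$.

**Round Complexity.** Each of the $k$ steps takes one round, and everything else takes $O(R+1)$ rounds. The total is $O(\epsilon^{-2}(R+1))$. Since $R_G$ is nonincreasing, the bound follows. ∎

## 3 Graph Classes

**Theorem 3.1.** Let $\mathcal G$ be a class that has bounded degree or is closed under subgraphs. Then $\mathcal G$ has a deterministic CTAS for CDS if and only if it is web-free and has bounded expansion. Moreover:

- if both conditions hold, then for each fixed $\epsilon$ the scheme needs $O(1)$ stored bits per node and polynomial local computation;
- if $\mathcal G$ is not web-free, it has no randomized CTAS either.

The theorem follows from Propositions 3.2, 3.4 and 3.6.

### 3.1 Lower Bound for Classes with Webs

**Proposition 3.2.** If $\mathcal G$ has bounded degree or is closed under subgraphs, and is not web-free, then it has no randomized CTAS.

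*Proof.* For some $k$ and $\Delta$ and every $g$, there is a $G\in\mathcal G$ of maximum degree at most $\Delta$ that contains a $(k,g)$-web $W$. In the subgraph-closed case, take $G=W$.

Every set of at most $g$ vertices induces a forest in $W$. A component of this forest containing $j$ branch vertices of $W$ has at most $(2j+1)k$ vertices, and exactly $j+2$ edges of $W$ leave it. So, with $U=V(W)$, every nonempty $S\subseteq U$ of size at most $g$ has $e(S,U\setminus S)>|S|/(2k)$.

Hence $R_G(1/(2k))\ge\log_\Delta g-1$. By Theorem 2.1(a), one fixed ratio greater than 1 requires an unbounded number of rounds on $\mathcal G$. ∎

Together with Lemma 2.3, this argument shows that a bounded-degree class is web-free exactly when $\sup_GR_G(h)<\infty$ for every $h>0$. The latter condition is uniform local amenability of the disjoint union of its members, which is equivalent to Property A [BNSWW13, Ele21].

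### 3.2 Lower Bound for Unbounded Expansion

Here the obstacle is deterministic symmetry breaking. Write $H^{(j)}$ for $H$ with every edge replaced by a path of length $j$. We use two results of Dvořák, Ossona de Mendez and Wu [DOW20, Lemma 9 and Theorem 1].

- **(D1)** For integers $q\ge1$ and $a\ge20$, every graph of average degree at least $32aq$ has a nonempty bipartite subgraph with sides $A,B$, where $|A|=q|B|$ and every vertex of $A$ has degree $a$.
- **(D2)** For every integer $c\ge10$, every graph of average degree at least $256c^3$ contains $H^{(2)}$ for some $H$ of chromatic number at least $c$.

**Lemma 3.3.** For all integers $g\ge3$, $d\ge1$ and $s\ge20$, every graph of sufficiently large average degree contains one of the following:

- $F^{(2)}$, for a graph $F$ of girth greater than $g$ and average degree at least $d$;
- a subdivision of $K_s$ with paths of length at most $2g$.

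*Proof.* Put $t=\binom s2$ and $p=1/(40tgs^2)$. Apply (D1) with $a=2sp^{-t}$ and $q=2td$. Start with $B_1=B$, and do the following for $i=1,\dots,t$.

Build a maximal graph $F_i$ on $B_i$ with no cycle of length at most $g$, representing each edge by a previously unused common neighbor in $A$. For each pair $x,y$ at distance less than $g$ in $F_i$, fix a shortest path $P_i(x,y)$. Then obtain $B_{i+1}$ by keeping each vertex of $B_i$ independently with probability $p$.

If some $F_i$ has at least $d|B|/2$ edges in some outcome, we are done. Otherwise fewer than $|A|/4$ vertices of $A$ are ever used.

Call $v\in A$ *good* if it has at least $s$ neighbors in $B_{t+1}$, and no path $P_i(x,y)$ between two such neighbors has an interior vertex in $B_{i+1}$. By Chebyshev's inequality, the first condition fails with probability at most $2/s\le1/10$. The second fails with probability at most $t(a^2/2)p^{2t}gp=1/20$. So some outcome has a good unused vertex $v$.

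Choose $s$ neighbors of $v$ in $B_{t+1}$. By maximality, any two of them are at distance less than $g$ in every $F_i$. Join the $i$th pair by its path in $F_i$. The interiors of these paths lie in the disjoint sets $B_i\setminus B_{i+1}$, and their edges have distinct representatives. This gives the subdivision of $K_s$. ∎

**Proposition 3.4.** A subgraph-closed class of unbounded expansion has no deterministic CTAS.

*Proof.* By Proposition 3.2, we may assume that the class $\mathcal G$ is web-free. For some $j$, the graphs $H$ with $H^{(j)}\in\mathcal G$ have unbounded average degree. To see this, keep the most frequent path length in each subdivision witnessing unbounded expansion.

Apply Lemma 3.3 to these graphs. For each $g$, web-freeness excludes the second outcome once $s$ is large. Apply (D2) three times to the first outcome, each time passing to a subgraph of large average degree. With $\mu=16j$, we conclude that $H^{(\mu)}\in\mathcal G$ for graphs $H$ whose girth and chromatic number are both arbitrarily large.

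Let $I=\{1,3,4,6,8,9,11,13,\dots,\mu-1\}$. Its size $m=\mu/2+1$ is odd. Suppose a deterministic $T$-round algorithm has ratio $1+1/(2m)$ on $\mathcal G$. Choose an even $N>2T+m$ with
$$(1-2T/N)(1+1/m)>1+1/(2m).$$
Take $H$ as above, with girth greater than $2N$ and sufficiently large chromatic number. Order its vertices, and run the algorithm on $H^{(\mu)}$.

An increasing path of $H$ defines an instance: put clients at the positions $I$ on each of its edges, counting from the smaller end. Call an increasing path with $2T+1$ edges a *window*. Its *pattern* is the set of positions in $\{0,\dots,\mu-1\}$ that the algorithm selects on its middle edge, in the instance it defines.

We claim that some increasing path with $N$ edges has the same pattern in all its windows. Suppose not. Label each window by its pattern and by the greatest length of an increasing path that ends with it and has that pattern throughout. There are at most $2^\mu N$ labels, and consecutive windows receive different labels.

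We now use Linial's reduction [Lin92]. Suppose increasing paths with $i$ edges are labeled so that consecutive ones differ. Label each increasing path with $i-1$ edges by the set of labels of its forward extensions. The label of a path with $i$ edges belongs to the set of its initial subpath, but not to that of its final subpath. So consecutive paths again differ. Iterating down to $i=0$ properly colors $H$ with a number of colors bounded in terms of $\mu,N,T$. This contradiction proves the claim.

Consider the instance defined by the path in the claim, and let $\Pi$ be the common pattern. By the girth assumption, the path is a shortest path. So a vertex on its $i$th edge, for $T<i\le N-T$, has the same view as in the window centered on that edge. The algorithm therefore selects the positions $\Pi$ on each of these edges.

These $(N-2T)|\Pi|$ vertices must dominate the $(N-2T-1)m$ clients on edges $T+1,\dots,N-T-1$. Each dominates at most two clients. Thus $2|\Pi|>m-1$, and since $m$ is odd, $2|\Pi|\ge m+1$.

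The output has size at least $(N-2T)(m+1)/2$. Pairing consecutive clients gives $\gamma\le Nm/2$. By the choice of $N$, this contradicts the assumed ratio. ∎

### 3.3 A CTAS for Web-Free Classes of Bounded Expansion

Fix a web-free class $\mathcal G$ of bounded expansion. Given a linear order of the vertices of a graph, let $W_r(v)$ be the set of vertices $y$ joined to $v$ by a path of length at most $r$ on which $y$ is smallest.

Zhu [Zhu09] proved that for every $r$ there is an integer $w_r$ such that every member of $\mathcal G$ has an order with $|W_r(v)|\le w_r$ for all $v$. We call this an *$r$-order*. It restricts to an $r$-order of every subgraph.

We first divide sparse subgraphs into small regions. A vertex of large degree may border many regions, so boundaries are counted with multiplicity. For a set $P$ in a graph $J$, let $\partial P$ be the set of vertices outside $P$ with a $J$-neighbor in $P$.

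**Lemma 3.5.** For every $0<\eta<1$ there is a $k_0$ with the following property. Let $J$ be a subgraph of a member of $\mathcal G$, with at most $N$ vertices and at most $N$ edges. Then there are disjoint sets $P_i\subseteq V(J)$ such that:

1. each $P_i\cup\partial P_i$ is connected in $J$ and has at most $k_0$ vertices;
2. at most $\eta N$ vertices lie in no $P_i$;
3. $\sum_i|\partial P_i|\le\eta N$.

*Proof.* Put $\delta=\eta/4$. Consider the subgraphs of members of $\mathcal G$ that have maximum degree at most $\Delta$, each with its own metric. By Lemma 2.3 and web-freeness, their splitting radii at $\delta$ are bounded. By Observation 1.2, each such graph on $n$ vertices splits into connected *pieces* of at most $K=K(\Delta)$ vertices, with at most $\delta n$ edges between pieces.

Define $q=\lceil K\Delta/\delta\rceil$, $w=w_{K+1}$ and $\Delta^+=\lceil2^{w+2}qK/\delta\rceil$. Starting at $\Delta=3$, iterate $\Delta\mapsto\Delta^+$. The degrees of $J$ sum to at most $2N$. So for one of the first $\lceil2/\delta\rceil$ values of $\Delta$, the vertices with degree in $(\Delta,\Delta^+]$ have total degree at most $\delta N$. Fix this $\Delta$.

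Call these vertices *middle*, those of smaller degree *low*, and the others *high*. The set $X$ of high vertices has size at most $2N/\Delta^+$, so
$$2^{w+1}qK|X|\le\delta N.\tag{7}$$
Split the graph induced by the low vertices into pieces. The *trace* of a piece $Q$ is $\partial Q\cap X$.

There are at most $2^{w+1}|X|$ distinct nonempty traces. Indeed, take a $(K+1)$-order, and let $x$ be the largest vertex in the trace of $Q$. If $\min Q<x$, then $\min Q\in W_{K+1}(x)$, and this happens for at most $w$ pieces for each $x$. Otherwise the whole trace lies in $W_{K+1}(x)$, which leaves at most $2^w$ possibilities for each $x$.

Group the pieces with the same nonempty trace into groups of exactly $q$, discarding fewer than $q$ pieces per trace. The sets $P_i$ are the unions of these groups, together with the individual pieces of empty trace.

Each $P_i\cup\partial P_i$ is connected and has at most $qK(\Delta+1)$ vertices. This proves the first property, as $\Delta$ comes from a fixed finite list. The middle vertices number at most $\delta N$. By (7), so do the high vertices, and so do the discarded ones. This proves the second property.

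For the third property, low vertices contribute at most $2\delta N$ and middle vertices at most $\delta N$. High vertices contribute at most $(N/q)K\Delta\le\delta N$. ∎

**Proposition 3.6.** Every web-free class of bounded expansion has a deterministic CTAS. For each fixed $\epsilon$, it uses $O(1)$ stored bits per node and polynomial local computation.

*Proof.* Let $0<\epsilon<1$, $w=w_2$ and $\eta=\epsilon/(36w^2)$. Put $k=2k_0$, with $k_0$ from Lemma 3.5.

Given a solution $D$, let each client $c$ choose an *owner* $o(c)\in D\cap N[c]$. A *swap* is a pair $(A,B)$ of vertex sets such that:

- $A\subseteq D$ and $|B|<|A|$;
- $B$ dominates all clients whose owner is in $A$;
- $A\cup B$ lies in a connected subgraph of $G$ with at most $k$ vertices.

Swaps are *compatible* if their sets $A$ are pairwise disjoint. We may apply compatible swaps simultaneously, removing all the sets $A$ and then adding all the sets $B$. The result is a solution, and its size has decreased by at least the number of swaps.

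**Claim 3.7.** If $(1+\epsilon)\gamma<|D|\le w\gamma$, then there are at least $\epsilon\gamma/(2k)$ compatible swaps.

*Proof.* Let $O$ be an optimal solution, with owner map $o^*$. Let $C'$ contain one client for each pair $(o(c),o^*(c))$ that occurs. Take a 2-order, and consider the smallest of $o(c)$, $c$ and $o^*(c)$. We get $o(c)\in W_2(o^*(c))$, or $o^*(c)\in W_2(o(c))$, or $c\in W_2(o(c))$. Hence $|C'|\le3w|D|$.

Let $J$ have vertex set $D\cup O\cup C'$, with edges from each $c\in C'$ to its two owners, omitting loops. This is a subgraph of $G$ with at most $N=6w^2\gamma$ vertices and at most $N$ edges. Apply Lemma 3.5, and put
$$A_i=D\cap P_i,\qquad B_i=\{o^*(c):c\in C',\ o(c)\in A_i\}.$$
By the choice of $C'$, the set $B_i$ dominates every client owned by $A_i$.

Each $c$ in the definition of $B_i$ lies in $P_i\cup\partial P_i$. If $c\in P_i$, then $o^*(c)\in(O\cap P_i)\cup\partial P_i$. Each $c\in\partial P_i$ contributes at most one further vertex. So $|B_i|\le|O\cap P_i|+2|\partial P_i|$, and $P_i\cup\partial P_i\cup B_i$ is connected with at most $k$ vertices. Therefore
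$$\sum_i(|A_i|-|B_i|)\ge|D|-\gamma-3\eta N>\epsilon\gamma/2.$$
Each term is at most $k$, and the positive terms give compatible swaps. ∎

**Preprocessing Stage.** Given an $r$-order, we can greedily color with $w_r$ colors so that each $v$ differs in color from all other vertices of $W_r(v)$. We do this twice.

First take $r=2$. Each node $c$ stores its own color and the color of $\min N[c]$. The vertex $\min N[c]$ belongs to $W_2(v)$ for every $v\in N[c]$. So its color identifies it within $N[c]$.

Next take $r=2k+1$, with a new order. For each $y$, define the *cluster* $X_y=\{v:y\in W_k(v)\}$ and give it the color of $y$. Each cluster induces a connected subgraph of radius at most $k$. Every connected set of at most $k$ vertices lies in the cluster of its smallest vertex.

If $y<y'$ and their clusters meet or are adjacent, then $y\in W_{2k+1}(y')$. So the clusters of one color are the connected components of their union. Each node stores the set of colors of the clusters that contain it.

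**Online Stage.** Each client $c$ selects $\min N[c]$ in the first order, giving a solution $D$. Then repeat the following $\lceil2wk^2/\epsilon\rceil$ times.

1. Each client chooses an owner.
2. Process the cluster colors one at a time. Each cluster of the current color considers the swaps whose connected subgraph lies inside it. It greedily chooses a maximal family of these that is compatible with all swaps already chosen in this repetition.
3. Apply all the chosen swaps.

**Correctness.** Every initially selected vertex lies in $W_2(v)$, in the first order, for some $v$ in a fixed optimal solution. So initially $|D|\le w\gamma$, and $|D|$ never increases.

Step 2 produces a maximal compatible family among all swaps. The set $A$ of a chosen swap meets at most $k$ of the disjoint sets provided by Claim 3.7. So, while $|D|>(1+\epsilon)\gamma$, each repetition reduces $|D|$ by at least $\epsilon\gamma/(2k^2)$. Hence the final solution has size at most $(1+\epsilon)\gamma$.

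**Round Complexity.** Each repetition takes $O(kw_{2k+1})$ rounds, and each node stores $O(w_{2k+1}+\log w)$ bits. These bounds and the number of repetitions depend only on $\epsilon$ and $\mathcal G$. Swaps are found by enumerating sets of at most $k$ vertices, which takes polynomial time. ∎

## References

- [AAPR22] A. Agrawal, J. Augustine, D. Peleg, S. Ramachandran. Recurrent problems in the LOCAL model. arXiv:2212.14542.
- [AORS18] S. A. Amiri, P. Ossona de Mendez, R. Rabinovich, S. Siebertz. Distributed domination on graph classes of bounded expansion. SPAA 2018.
- [ASS19] S. A. Amiri, S. Schmid, S. Siebertz. Distributed dominating set approximations beyond planar graphs. arXiv:1705.09617.
- [ASW26] S. Amiri, S. Siebertz, W. Wawrzyniak. Paying for fractional error: tight constant-round approximation of covering problems with short broadcasts. arXiv:2611.02057.
- [B+26] M. Bonamy, A. Das, C. Gavoille, T. Picavet, J. Suomela, A. Wesolek. Meta-theorems for cuttable distributed problems. arXiv:2605.19157.
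- [BBBO24] A. Balliu, T. Boudier, S. Brandt, D. Olivetti. Tight lower bounds in the Supported LOCAL model. PODC 2024.
- [BNS13] N. Buchbinder, J. Naor, R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. STOC 2013.
- [BNSWW13] J. Brodzki, G. Niblo, J. Špakula, R. Willett, N. Wright. Uniform local amenability. J. Noncommut. Geom., 2013.
- [CHW08] A. Czygrinow, M. Hańćkowiak, W. Wawrzyniak. Fast distributed approximations in planar graphs. DISC 2008.
- [CL06] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.
- [DOW20] Z. Dvořák, P. Ossona de Mendez, H. Wu. 1-subdivisions, the fractional chromatic number and the Hall ratio. arXiv:1812.07327.
- [Dvo13] Z. Dvořák. Constant-factor approximation of the domination number in sparse graphs. European J. Combin., 2013.
- [Ele21] G. Elek. Uniform local amenability implies Property A. arXiv:1912.00806.
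- [FHSS19] K.-T. Foerster, J. Hirvonen, S. Schmid, J. Suomela. On the power of preprocessing in decentralized network optimization. INFOCOM 2019.
- [GKS17] M. Grohe, S. Kreutzer, S. Siebertz. Deciding first-order properties of nowhere dense graphs. J. ACM, 2017.
- [GS14] M. Göös, J. Suomela. No sublogarithmic-time approximation scheme for bipartite vertex cover. Distributed Computing, 2014.
- [HLS14] M. Hilke, C. Lenzen, J. Suomela. Local approximability of minimum dominating set on planar graphs. arXiv:1402.2549.
- [HQ17] S. Har-Peled, K. Quanrud. Approximation algorithms for polynomial-expansion and low-density graphs. SIAM J. Comput., 2017.
- [HWZ21] B. Haeupler, D. Wajc, G. Zuzic. Universally-optimal distributed algorithms for known topologies. STOC 2021.
- [KT02] J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. J. ACM, 2002.
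- [Kun13] G. Kun. Expanders have a spanning Lipschitz subgraph with large girth. arXiv:1303.4982.
- [Lin92] N. Linial. Locality in distributed graph algorithms. SIAM J. Comput., 1992.
- [LN11] R. Lyons, F. Nazarov. Perfect matchings as IID factors on non-amenable groups. European J. Combin., 2011.
- [LO25] Y. Lin, P. Ossona de Mendez. Path degeneracy and applications. arXiv:2503.18614.
- [NO12] J. Nešetřil, P. Ossona de Mendez. *Sparsity.* Springer, 2012.
- [SS13] S. Schmid, J. Suomela. Exploiting locality in distributed SDN control. HotSDN 2013.
- [Wil11] R. Willett. Property A and graphs with large girth. J. Topol. Anal., 2011.
- [Zhu09] X. Zhu. Colouring graphs with bounded generalized colouring number. Discrete Math., 2009.
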